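\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\bf The Exact Worst-Case Rate of Two Extended BB-like Step Sizes in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LEFT and RIGHT methods of Xu use a step longer than the long Barzilai--Borwein (BB) step and a step shorter than the short BB step, respectively. Xu established R-linear convergence for two-dimensional quadratics, with the extension factor frozen at a constant. We analyze the adaptive methods themselves on strictly convex quadratics of any dimension. For every condition number $\kappa$, we prove that the worst-case R-linear factor of both methods is exactly $(\kappa-1)/(\kappa+1)$. This equals the sharp factor of the BB method, although the reciprocals of the extended steps can leave the spectral interval of the Hessian. For the RIGHT method the result depends on the dynamics: some step sequences lying between the RIGHT step and the long BB step are strictly slower. We also show that the equilibrium attaining the worst case is unstable for both methods and every $\kappa>1$.
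\end{abstract}

\section{Introduction}\label{sec:intro}
We consider gradient iterations for minimizing $f:\mathbb{R}^n\to\mathbb{R}$,
\begin{equation}\label{eq:gd}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k),\qquad k\ge1 .
\end{equation}
With $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$, the two choices of Barzilai and Borwein (BB) \cite{BB} are
\[
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}},\qquad
\alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}} .
\]
Their theory is most complete for the problem
\begin{equation}\label{eq:qua}
\min_{\x\in\mathbb{R}^n} f(\x)=\tfrac12(\x-\x_*)^{\T}A(\x-\x_*),
\end{equation}
where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Put
\[
\kappa_A=\frac{\lambda_1}{\lambda_n},\qquad c_A=\frac{\kappa_A-1}{\kappa_A+1}.
\]
The BB method converges on \eqref{eq:qua} \cite{Raydan}, and it does so R-linearly \cite{DaiLiao}. Li and Sun \cite{LiSun} obtained the factor $1-1/\kappa_A$ and an orbit with factor $c_A$. Yang and Yuan \cite{YY} proved that $c_A$ is the exact worst-case factor; see also \cite{YY2}. Their proof uses the fact that $\alpha_k$ lies between the extreme eigenvalues present in the gradient. For scalars outside that interval, general frameworks give R-linear convergence \cite{FHK}, or the factor $1-\lambda_n/M_1$ for suitable rules with $\lambda_n\le\alpha_k\le M_1$ \cite{LiHuang}.

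Xu \cite{Xu} derived two scalars outside $[\alpha_k^{BB1},\alpha_k^{BB2}]$ from an interpolated least-squares model:
\begin{equation}\label{eq:LR}
\alpha_k^{L}=\frac{\alpha_k^{BB1}}{p_k},\qquad \alpha_k^{R}=p_k\,\alpha_k^{BB2},\qquad p_k=1+\sin\theta_k,\quad \theta_k=\angle(\sss_{k-1},\yy_{k-1}).
\end{equation}
Used in \eqref{eq:gd} for $k\ge2$, they define the LEFT and RIGHT methods. The main theorems of \cite{Xu} state that both methods converge R-linearly. The analysis there takes $n=2$, replaces $p_k$ by a constant $p$, and does not determine the worst-case factor.

In this paper we keep the adaptive $p_k$ and allow any $n$ and any $A$. We prove that both methods satisfy
\[
\limsup_{k\to\infty}\|\g_k\|_2^{1/k}\le c_A
\]
from every start, with a uniform geometric bound (Theorems \ref{thm:left} and \ref{thm:right}), and that equality occurs (Theorem \ref{thm:sharp}). For comparison, $\alpha_k^R$ can be close to $2\lambda_1$. A bound of the form $1-\lambda_n/M_1$ is then about $1-1/(2\kappa_A)$, whereas $c_A$ is about $1-2/\kappa_A$.

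We borrow two ideas from Yang and Yuan \cite{YY}: the passage to invariant measures, and the weighted geometric mean of the two extreme gradient components. For the LEFT method, we show that their inequality for this mean extends far enough below the spectrum. For the RIGHT method the inequality is false. We show instead that the steps violating it are compensated by other steps, chiefly the long steps which must precede them.

Section \ref{sec:range} locates the scalars \eqref{eq:LR}. Section \ref{sec:main} contains the convergence and stability results. Section \ref{sec:variants} treats the modified and fixed-parameter methods of \cite{Xu}, and nonquadratic objectives. Throughout, $A$ is taken to be diagonal, which loses no generality, and $\g_k=\mathbf 0$ after finite termination. We write $t_+=\max\{t,0\}$ and $\log^+t=\log\max\{t,1\}$.

\section{Range of the extended step sizes}\label{sec:range}
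For a unit vector $\uu$, define probability weights and two means by
\[
\nu_i=\frac{\lambda_i(\uu^{(i)})^2}{\uu^{\T}A\uu},\qquad m=\sum_i\nu_i\lambda_i,\qquad \tilde m=\Big(\sum_i\frac{\nu_i}{\lambda_i}\Big)^{-1}.
\]
For problem \eqref{eq:qua} and $\uu=\g_{k-1}/\|\g_{k-1}\|_2$, we have $\alpha_k^{BB2}=m$, $\alpha_k^{BB1}=\tilde m$ and $\cos^2\theta_k=\tilde m/m$. The scalars \eqref{eq:LR} are therefore
\begin{equation}\label{eq:LRu}
\alpha^{L}(\uu)=m-\sqrt{m(m-\tilde m)},\qquad \alpha^{R}(\uu)=m+\sqrt{m(m-\tilde m)} .
\end{equation}

Let $0<a<b$, and suppose that $\lambda_i\in[a,b]$ whenever $\nu_i>0$. Set
\[
\kappa=\frac ba,\qquad c=\frac{\kappa-1}{\kappa+1},\qquad S=\frac{\kappa+1}{(\sqrt\kappa+1)^2}<1 .
\]
For $\alpha>0$ define
\[
\varphi_a=\frac{\alpha-a}{c\alpha},\qquad \varphi_b=\frac{b-\alpha}{c\alpha},\qquad
\Phi(\alpha)=\kappa\log|\varphi_a|+\log|\varphi_b| .
\]
Since $\kappa\varphi_a+\varphi_b=\kappa+1$, the bound $\log t\le t-1$ gives the endpoint inequality of \cite[Lemma 3]{YY}:
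\begin{equation}\label{eq:inside}
\Phi(\alpha)\le0\qquad\text{for }\alpha\in[a,b].
\end{equation}

\begin{property}\label{prop:range}
Every $\alpha\in[\alpha^L(\uu),\alpha^R(\uu)]$ satisfies
\begin{gather}
\frac{\alpha}{m}+\frac{ab}{\alpha(a+b-m)}\le2,\label{eq:range1}\\
-\varphi_a\varphi_b\le S(\varphi_a+\varphi_b).\label{eq:range2}
\end{gather}
If only the eigenvalues $a$ and $b$ carry weight, then
\begin{equation}\label{eq:twopoint}
\alpha^R(\uu)-m=m-\alpha^L(\uu)=\sqrt{\frac{m(m-a)(b-m)}{a+b-m}} .
\end{equation}
\end{property}
\begin{proof}
The numbers \eqref{eq:LRu} are the two roots of $\alpha/m+\tilde m/\alpha=2$. Averaging $1/\lambda\le(a+b-\lambda)/(ab)$ gives $\tilde m\ge ab/(a+b-m)$, with equality in the two-point case. This proves \eqref{eq:range1} and \eqref{eq:twopoint}. By \eqref{eq:range1} and the Cauchy--Schwarz inequality, $(\sqrt\alpha+\sqrt{ab/\alpha})^2\le2(a+b)$. Equivalently, $(\alpha-a)(\alpha-b)\le(\sqrt b-\sqrt a)^2\alpha$. Dividing by $(c\alpha)^2$ gives \eqref{eq:range2}.
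\end{proof}

\section{Convergence and stability analysis}\label{sec:main}
We first reduce the worst-case rate to an average of $\Phi$. Let $\mathcal I=[\lambda_n/2,\,2\lambda_1]$, whose interior contains the numbers \eqref{eq:LRu}. Let $Z$ be the compact set of pairs $(\uu,\alpha)$ with $\|\uu\|_2=1$ and $\alpha\in\mathcal I$. A \emph{rule} is a closed condition relating $\alpha_k$ to $\uu_{k-1}$, and possibly to $\uu_{k-2}$. An example is $\alpha_k=\alpha^R(\uu_{k-1})$.

A \emph{chain} is a finite or two-sided sequence $(\uu_k,\alpha_k)$ in $Z$ that satisfies the rule and
\[
r_k\uu_{k+1}=(I-\alpha_k^{-1}A)\uu_k,\qquad r_k:=\|(I-\alpha_k^{-1}A)\uu_k\|_2,
\]
whenever the indices involved are present. Let $M_K$ be the maximum of $r_1\cdots r_K$ over chains of length $K$. Then $M_{K+K'}\le M_KM_{K'}$, so
\[
\hat r:=\lim_{K\to\infty} M_K^{1/K}=\inf_K M_K^{1/K}
\]
exists. For the rules in this section, the pairs $(\g_k/\|\g_k\|_2,\alpha_k)$, $k\ge2$, form a chain until termination. Hence $\|\g_{K+2}\|_2\le M_K\|\g_2\|_2$, and our goal is to prove $\hat r\le c_A$. The next lemma adapts the argument of \cite[Sections 8--9]{YY}.

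\begin{lemma}\label{lem:ergodic}
If $\hat r>0$, there are a stationary ergodic two-sided random chain, a nonempty index set $J$, and a number $\chi\ge\log\hat r$ with the following properties. Almost surely, for all $k$, $\uu_k^{(i)}\ne0$ exactly when $i\in J$. Moreover,
\begin{equation}\label{eq:exponent}
\E\log|1-\lambda_i/\alpha_0|=\chi\qquad(i\in J).
\end{equation}
\end{lemma}
\begin{proof}
Extend a maximizing chain of length $K$ periodically to a point of $Z^{\mathbb Z}$, and take the uniform measure on its $K$ shifts. A subsequence of these measures converges weakly to a shift-invariant probability measure. Each defining relation of a chain is closed and fails with probability at most $2/K$, so the limit is carried by chains. The function $\log r_0$ is upper semicontinuous and bounded above, so its mean under the limit is at least $\log\hat r$. Choose an ergodic component, carried by chains, with $\chi:=\E\log r_0\ge\log\hat r$.

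Now $r_k>0$ almost surely, so $\uu_k^{(i)}=0$ implies $\uu_{k+1}^{(i)}=0$. By ergodicity this event has probability $0$ or $1$, which defines $J$. For $i\in J$,
\[
\log|1-\lambda_i/\alpha_k|-\log r_k=\log|\uu_{k+1}^{(i)}|-\log|\uu_k^{(i)}| .
\]
The left side has an integrable positive part. By Birkhoff's theorem its time averages converge almost surely to its mean in $[-\infty,\infty)$. The time averages of the right side telescope and tend to $0$ in probability. So the mean is $0$.
\end{proof}

From now on, $a$ and $b$ are the smallest and largest of the $\lambda_i$ with $i\in J$, and we use the notation of Section \ref{sec:range}. If the rule keeps $\alpha_k$ in $[\alpha^L(\uu_{k-1}),\alpha^R(\uu_{k-1})]$, then $a<b$, since $a=b$ would give $\alpha_k=a$ and $r_k=0$. By \eqref{eq:exponent}, $\Phi(\alpha_0)$ is integrable with mean $(\kappa+1)(\chi-\log c)$. As $c\le c_A$,
\begin{equation}\label{eq:goal}
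\E\,\Phi(\alpha_0)\le0\quad\Longrightarrow\quad\hat r\le c_A .
\end{equation}

\subsection{Analysis of the LEFT method}
\begin{lemma}\label{lem:left}
If $\alpha^L(\uu)\le\alpha\le b$, then $\Phi(\alpha)\le0$.
\end{lemma}
\begin{proof}
By \eqref{eq:inside} we may assume $\alpha<a$. Put $w=-\varphi_a>0$, so that $\varphi_b=\kappa+1+\kappa w$. Inequality \eqref{eq:range2} reads
\[
w\varphi_b\le S(\varphi_b-w)=S(\kappa+1)(1+cw).
\]
Thus $w<S<1$ and $\log(S/w)\ge w/\varphi_b\ge w/(2\kappa+2)$. Also,
\[
\log\big(S(\kappa+1)\big)=2\log\frac{\kappa+1}{\sqrt\kappa+1}\le\frac{2(\kappa-\sqrt\kappa)}{\sqrt\kappa+1}=(\kappa-1)(1-S).
\]
Writing $\Phi=(\kappa-1)\log w+\log(w\varphi_b)$, we obtain
\begin{align*}
\frac{\Phi(\alpha)}{\kappa-1}&\le\log w+1-S+\frac{w}{\kappa+1}
\le\log S+1-S+\frac{S}{2(\kappa+1)}\\
&\le-\frac{(1-S)^2}{2}+\frac1{2(\sqrt\kappa+1)^2}.
\end{align*}
This is nonpositive because $1-S=2\sqrt\kappa/(\sqrt\kappa+1)^2\ge1/(\sqrt\kappa+1)$.
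\end{proof}

\begin{theorem}\label{thm:left}
Apply the LEFT method to problem \eqref{eq:qua} in any dimension, with arbitrary $\x_1$ and $\alpha_1>0$. For every $\bar c>c_A$ there is a constant $\Gamma$, depending only on $A$ and $\bar c$, such that
\begin{equation}\label{eq:rate}
\|\g_k\|_2\le\Gamma\,\bar c^{\,k}\,\|\g_2\|_2\qquad(k\ge2).
\end{equation}
The same holds for every choice of $\alpha_k\in[\alpha_k^L,\alpha_k^{BB2}]$, $k\ge2$.
\end{theorem}
\begin{proof}
Use the rule $\alpha^L(\uu_{k-1})\le\alpha_k\le m(\uu_{k-1})$. If $\hat r>0$, Lemma \ref{lem:left} gives $\Phi(\alpha_0)\le0$ almost surely on the chain of Lemma \ref{lem:ergodic}. By \eqref{eq:goal}, $\hat r\le c_A$ in all cases. Hence $M_K/\bar c^{\,K}$ is bounded.
\end{proof}

\subsection{Analysis of the RIGHT method}
Lemma \ref{lem:left} has no analogue here. For large $\kappa$, $\alpha^R$ can be near $2b$, where $\Phi$ is near $\frac32-\log2>0$. We must therefore compare different iterations.

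On the chain of Lemma \ref{lem:ergodic} we have $\alpha_k\ge m(\uu_{k-1})>a$. For $\alpha>a$ put
\[
v=\frac{b-a}{\alpha-a},\qquad \xi_i=\frac{\lambda_i-a}{b-a},\qquad \rho=\frac{\kappa}{\kappa+4}.
\]
Then
\begin{equation}\label{eq:relative}
\frac{1-\lambda_i/\alpha}{1-a/\alpha}=1-\xi_iv,\qquad \frac{\varphi_b}{\varphi_a}=v-1 .
\end{equation}
By \eqref{eq:inside}, $\Phi$ can be positive only when $v<1$. For $P=v-1>0$ we have
\[
-\Phi(\alpha)=C(P):=(\kappa+1)\log\frac{\kappa+P}{\kappa+1}-\log P .
\]
The next two lemmas bound $\Phi$ from above and $C$ from below by multiples of the same number $\rho$. This is what allows one argument to cover all $\kappa>1$.

\begin{lemma}\label{lem:gain}
Let $\alpha=\alpha^R(\uu)>b$, and write $m=\frac{a+b}{2}(1+cX)$ with $|X|<1$. Then $v\ge\frac{\kappa+3}{2\kappa+3}>\frac12$. If $\Phi(\alpha)>0$, then $X>\frac13$ and
\[
\Phi(\alpha)\le\rho\min\{0.807,\ \artanh X-\tfrac15\}.
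\]
\end{lemma}
\begin{proof}
Put $w=-\varphi_b>0$, so that $\varphi_a=1+(1+w)/\kappa$. By \eqref{eq:range2}, $1/w\ge1/S+1/\varphi_a$. Hence $w<1$ and
\begin{equation}\label{eq:w}
\frac1w-2\ge\frac{2\sqrt\kappa-1-w}{\kappa+1}>0 .
\end{equation}
So $w<\frac12$ and $1-v=\kappa w/(\kappa+1+w)\le\kappa/(2\kappa+3)$, which is the first claim. The inequality $\log(1+t)\le t-3t^2/(6+4t)$ for $t\ge0$, applied with $t=(1+w)/\kappa$, gives
\begin{equation}\label{eq:ell}
\Phi(\alpha)\le1+w+\log w-\frac{(1+w)^2}{2(\kappa+1)} .
\end{equation}

\emph{Step 1: the constant bound.} By concavity, $1+w+\log w\le0.807-3(\frac12-w)$. It therefore suffices to show
\[
N:=3(\tfrac12-w)+\frac{(1+w)^2}{2(\kappa+1)}\ge\frac{3.228}{\kappa+4}.
\]
The quantity $N$ decreases in $w$. If $w\le\frac37$, then $N\ge\frac3{14}+\frac1{\kappa+1}$, and
\[
(\kappa+4)N\ge\tfrac{23}{14}+\tfrac3{14}(\kappa+1)+\tfrac3{\kappa+1}\ge\tfrac{23}{14}+\tfrac{6}{\sqrt{14}}>3.24 .
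\]
If $w>\frac37$, write $3(\frac12-w)=\frac{3w}2(\frac1w-2)$ and use \eqref{eq:w} to get
\[
(\kappa+1)N\ge\tfrac97\sqrt\kappa+\tfrac1{28}\ge3.228\min\{\tfrac25\sqrt\kappa,\,1\}\ge3.228\,\frac{\kappa+1}{\kappa+4}.
\]
The last step uses $2\sqrt\kappa(\kappa+4)-5(\kappa+1)=(\sqrt\kappa-1)(2\kappa-3\sqrt\kappa+5)\ge0$.

\emph{Step 2: the relation between $w$ and $X$.} Scale so that $a=1-c$ and $b=1+c$, and put $\eps=1-c=2/(\kappa+1)\in(0,1)$. Then $\alpha=b/(1-cw)$. Subtracting $1$ from each term on the left of \eqref{eq:range1} and dividing by $c$ gives
\[
\frac{1-X+w(1+cX)}{(1+cX)(1-cw)}\le\frac{1-X+\eps w}{1-cX}.
\]
Clearing denominators yields the first inequality below, and $(w-1+X)^2\ge0$ yields the second:
\begin{equation}\label{eq:wX}
\frac{X}{1+cX}\ge w+\frac{\eps w^2}{2(1-X)}\ge(1+\eps)w-\frac{\eps(1-X)}2 .
\end{equation}
The right side of \eqref{eq:ell} is concave in $w$. Its tangent at $w=\frac38$ gives
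\begin{equation}\label{eq:tangent}
\Phi(\alpha)\le0.395-0.472\eps+\big(\tfrac{11}3-\tfrac{11}{16}\eps\big)\big(w-\tfrac38\big).
\end{equation}
If $X\le\frac13$, then \eqref{eq:wX} gives $w\le1/(4-\eps)\le\frac14+\frac{\eps}{12}$, and \eqref{eq:tangent} gives $\Phi(\alpha)<-0.06$. If $X\ge0.77$, then $\artanh X-\frac15>0.807$, and Step 1 suffices. It remains to treat $d:=X-\frac35\in[-0.27,\,0.17]$.

\emph{Step 3: the remaining values of $X$.} In \eqref{eq:wX}, bound the concave function $X/(1+cX)$ by its tangent at $\frac35$. This gives
\[
(1+\eps)(w-\tfrac38)\le U:=\frac3{8-3\eps}+\frac{25d}{(8-3\eps)^2}+\frac\eps2\big(\tfrac25-d\big)-\tfrac38(1+\eps).
\]
By convexity, $\artanh X-\frac15\ge0.493+\frac{25}{16}d>0$. Since $\rho=(2-\eps)/(2+3\eps)$,
\[
(1+\eps)\rho-\big(\tfrac89-\tfrac\eps2\big)=\frac{(\eps-2/3)^2}{2(2+3\eps)}\ge0 .
\]
In view of \eqref{eq:tangent}, it is enough to prove
\begin{equation}\label{eq:affine}
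(1+\eps)(0.395-0.472\eps)+\big(\tfrac{11}3-\tfrac{11}{16}\eps\big)U\le\big(\tfrac89-\tfrac\eps2\big)\big(0.493+\tfrac{25}{16}d\big).
\end{equation}
Both sides are affine in $d$, so we check the two endpoints. The first two terms of $U$ sum to $\sum_{j\ge0}(3\eps/8)^j\big[\frac38+\frac{25}{64}(j+1)d\big]$.

For $d=0.17$ all coefficients are positive, and the series equals $0.77$ at $\eps=1$. Using $\eps^j\le\eps^2$ for $j\ge2$, we get $U\le0.067-0.069\eps+0.139\eps^2$. The left side of \eqref{eq:affine} is then at most
\[
0.641-0.376\eps+0.086\eps^2-0.095\eps^3\le0.652-0.376\eps,
\]
while the right side is at least $0.674-0.380\eps$.

For $d=-0.27$ the coefficients with $j\ge3$ are negative, and $U\le-0.105+0.03\eps$. The left side of \eqref{eq:affine} is at most $0.01+0.106\eps-0.49\eps^2<0.016$, while the right side exceeds $0.027$.
\end{proof}

Let $\Lambda(t)=(1+t)\log(1+t)-t\ge0$ for $t>-1$. For $M\ge1$ define
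\[
C_M(P)=\begin{cases}P-1-\log P,&0<P\le M,\\ (M-1)\log P-\Lambda(M-1),&P\ge M.\end{cases}
\]
This function is $C^1$ and convex in $\log P$. Its tangent at $P=1+t$ gives
\begin{equation}\label{eq:legendre}
C_M(P)\ge t\log P-\Lambda(t)\qquad(-1<t\le M-1).
\end{equation}

\begin{lemma}\label{lem:cost}
For $P>0$ and $M\ge1$ we have $C(P)\ge\frac{\kappa}{\kappa+M}C_M(P)$. Moreover, for $-1<t\le3$,
\begin{equation}\label{eq:cost}
\frac{C(P)}\rho\ge t\log P+(3-t_+)\log^+\frac{P-2}3-\Lambda(t).
\end{equation}
\end{lemma}
\begin{proof}
Both $C$ and $C_M$ vanish at $P=1$. Their derivatives with respect to $\log P$ are $\kappa(P-1)/(\kappa+P)$ and $\min\{P,M\}-1$. The former increases in $P$, and comparing the two proves the first claim. With $M=4$ and \eqref{eq:legendre}, this gives \eqref{eq:cost} for $P\le5$.

Let $P>5$. The case $t<0$ follows from the case $t=0$, so let $t\ge0$. Put $B=C/\rho-C_4\ge0$. We have $C_4(P)=3\log P-\Lambda(3)$ and, by convexity, $\Lambda(t)\ge\Lambda(3)-(3-t)\log4$. It therefore suffices to show
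\[
B(P)\ge3\log^+\frac{4(P-2)}{3P}.
\]
The right side vanishes for $P\le8$. For $P\ge4$,
\[
\frac{dB}{d\log P}=\frac{(\kappa+4)(P-1)}{\kappa+P}-3\ge\frac{5(P-1)}{P+1}-3\ge0 .
\]
Integrating from $4$ to $8$ gives $B(8)\ge5\log1.62-3\log2>0.33>3\log\frac{10}9$. This settles $8\le P\le12$. For $P\ge12$ the derivative of $B$ exceeds $1$, whereas that of the right side is $6/(P-2)<1$.
\end{proof}

The next lemma handles chains that contain an eigenvalue in the middle of $[a,b]$.

\begin{lemma}\label{lem:gap}
If $\xi_i\in[\frac13,\frac35]$ for some $i\in J$, then $\E\,\Phi(\alpha_0)\le0$.
\end{lemma}
\begin{proof}
Write $\xi=\xi_i$, $\beta=0.807/(-\log(1-\xi/2))$ and $\rho'=\kappa/(\kappa+5.5)$. By \eqref{eq:exponent} and \eqref{eq:relative}, $\E\log|1-\xi v_0|=0$. So it suffices to prove, for each $\alpha=\alpha^R(\uu)>a$, that
\begin{equation}\label{eq:three}
\Phi(\alpha)+\rho'\beta\log|1-\xi v|\le0 .
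\end{equation}
Suppose $v<1$. Lemma \ref{lem:gain} gives $v\ge\frac{\kappa+3}{2\kappa+3}$, whence $2v\ge1$ and $2v\rho'\ge\rho$. Concavity gives $\log(1-\xi v)\le2v\log(1-\xi/2)$. The second term of \eqref{eq:three} is thus at most $-0.807\rho$, and Lemma \ref{lem:gain} applies. If $1\le v\le2/\xi$, both terms are nonpositive.

For $v>2/\xi$, Lemma \ref{lem:cost} reduces \eqref{eq:three} to
\begin{equation}\label{eq:gap}
\beta\log(\xi v-1)\le C_{5.5}(P),\qquad P=v-1 .
\end{equation}
Note that $\xi\beta$ decreases in $\xi$, so $\beta\le1.476/\xi$.

\textbf{Case 1}: $P\le5.5$. Here $y=\xi v-1\in(1,2.9]$. For fixed $v$, the logarithm of the left side of \eqref{eq:gap} has derivative
\[
\frac{y+1}{y\log y}-\frac{\xi/(2-\xi)}{-\log(1-\xi/2)}\ge1.26-1.21>0
\]
with respect to $\log\xi$; the two terms are extremal at $y=2.9$ and $\xi=\frac35$. We may therefore take $\xi=\frac35$, where $\beta<2.27$. The function $2.27\log(0.6v-1)+\log(v-1)-v+2$ is concave. At $v=4.75$ its value is below $-0.031$ and its derivative lies in $(0,0.003)$. Hence it is negative on $[\frac{10}3,6.5]$.

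\textbf{Case 2}: $5.5\le P\le9$. Since $\log(t-1)\le0.28t$ for $t>1$, the left side of \eqref{eq:gap} is at most $0.414(P+1)$. On this interval $C_{5.5}$ is concave in $P$, with $C_{5.5}(5.5)>2.79$ and $C_{5.5}(9)>5$. So it dominates this linear function.

\textbf{Case 3}: $P\ge9$. As $\xi P\ge3$, the function $\xi^{-1}\log(\xi P)$ decreases in $\xi$. The left side of \eqref{eq:gap} is at most $4.428\log(P/3)$. This is less than $C_{5.5}(P)$, because $\Lambda(4.5)<4.5\log3$.
\end{proof}

In the next two lemmas we assume that no $\xi_i$ with $i\in J$ lies in $[\frac13,\frac35]$. Let $\nu_{k,i}$ be the weights of $\uu_k$, and fix $i_0\in J$ with $\lambda_{i_0}=a$. We measure the upper and lower parts of the gradient by
\[
H_k=\sum_{i\in J}(3\xi_i-2)_+\frac{\nu_{k,i}}{\nu_{k,i_0}}>0,\qquad
D_k=\sum_{i\in J,\ \xi_i<1/3}\big(1-\tfrac32\xi_i\big)\frac{\nu_{k,i}}{\nu_{k,i_0}}\ge1 .
\]
By \eqref{eq:relative}, step $k$ multiplies $\nu_{k,i}/\nu_{k,i_0}$ by $(1-\xi_iv_k)^2$. Put
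\[
z_k=\tfrac12\log\frac{H_k}{D_k},\qquad \delta_k=\tfrac12\log\frac{D_k}{D_{k+1}},\qquad
G_k=\frac{\Phi(\alpha_k)_+}\rho,\qquad F_k=\frac{(-\Phi(\alpha_k))_+}\rho+3\delta_k .
\]
Thus $\Phi(\alpha_k)/\rho=G_k-F_k+3\delta_k$, and the terms $\delta_k$ telescope. We will bound sums of $G_k$ by sums of $F_k$.

For $\xi\in[0,\frac13]$ we have $|1-\xi v|\le\max\{1,\frac v3-1\}$, so $\delta_k\ge-\log^+\frac{v_k-3}3$. Hence \eqref{eq:cost} gives
\begin{equation}\label{eq:F1}
F_k\ge t\log(v_k-1)+\gamma\delta_k-\Lambda(t)\qquad(v_k>1,\ \ t>-1,\ \ t_+\le\gamma\le3).
\end{equation}
Taking $t=0$, and noting that $\delta_k\ge0$ when $v_k\le1$, we get for every $k$
\begin{equation}\label{eq:F2}
F_k\ge\gamma\delta_k\qquad(0\le\gamma\le3).
\end{equation}
In particular $F_k\ge0$.

Call step $k$ \emph{long} if $v_k\ge\frac53$ and \emph{short} otherwise. Call it \emph{bad} if $G_k>0$. A bad step has $\frac12<v_k<1$, so it is short. Let $\eta=\log\frac32$, and note that $2\eta>0.807$.

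\begin{lemma}\label{lem:z}
If step $k$ is bad, then $G_k\le\min\{2\eta,\ z_{k-1}-\frac15\}$. If step $k$ is long, then
\[
z_{k-1}\le\log\tfrac35-\tfrac5{12}\log(v_k-1).
\]
\end{lemma}
\begin{proof}
All weights refer to $\uu_{k-1}$. Suppose step $k$ is bad. By Lemma \ref{lem:gain}, $\mu:=\sum_i\nu_i\xi_i=(1+X)/2>\frac23$. For such $\mu$ and all $\xi\in[0,1]$,
\[
\xi-\mu\le(1-\mu)(3\xi-2)_+-\mu\big(1-\tfrac32\xi\big)\mathbf 1_{\{\xi<1/3\}} .
\]
Averaging gives $H_{k-1}/D_{k-1}\ge\mu/(1-\mu)$, that is, $z_{k-1}\ge\artanh X$. The first claim now follows from Lemma \ref{lem:gain}.

Suppose step $k$ is long. Put $\omega=1/v_k\le\frac35$ and $Q=v_k-1$. Let $\pi$ be the total weight of the group $\{\xi_i>\frac35\}$, and let $\zeta$ be the weighted mean of $\xi_i$ on that group. Let $\xi$ be the weighted mean on the group $\{\xi_i<\frac13\}$. Replacing each group by its mean preserves $m$ and does not decrease $\tilde m$. By \eqref{eq:LRu}, it does not increase $\alpha^R$.

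Let $a'<b'$ be the two resulting points of $[a,b]$, and apply \eqref{eq:twopoint} to them. If $\pi\ge\frac12$, the square root is at least $b'-m$. This would give $\omega\ge\zeta>\frac35$, so in fact $\pi<\frac12$. Then $m/(a'+b'-m)\ge(m-a')/(b'-m)$, and the square root is at least $m-a'$. Therefore
\[
\omega\ge\xi+2\pi(\zeta-\xi),\qquad\text{that is,}\qquad \frac{\pi}{1-\pi}\le\frac{\omega-\xi}{2\zeta-\xi-\omega}.
\]
On the upper group, $(3\xi_i-2)_+\le(5\xi_i-3)/2$. The ratio $(5\zeta-3)/(2\zeta-\xi-\omega)$ increases in $\zeta$, because $\xi+\omega<\frac65$. Consequently
\[
\frac{H_{k-1}}{D_{k-1}}\le\frac{\pi(5\zeta-3)/2}{(1-\pi)(1-\frac32\xi)}\le\frac{\omega-\xi}{V},\qquad V:=(2-\omega-\xi)\big(1-\tfrac32\xi\big).
\]
If $\omega\le\frac37$, then
\[
\omega V-(\omega-\xi)(2-\omega)=\big(2-5\omega+\tfrac32\omega^2\big)\xi+\tfrac32\omega\xi^2\ge0,
\]
so $D_{k-1}/H_{k-1}\ge(2-\omega)/\omega=2Q+1$. If $\frac37\le\omega\le\frac35$, put $\tau=3\xi\in[0,1]$. Then
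\begin{align*}
6\omega V-(\omega-\xi)(15-13\omega)={}&\omega(7\omega-3)(1-\tau)^2+\tfrac13(51\omega^2-55\omega+15)\tau(1-\tau)\\
&+\tfrac13(3-5\omega)(5-6\omega)\tau^2 .
\end{align*}
All three terms are nonnegative, so $D_{k-1}/H_{k-1}\ge(15-13\omega)/(6\omega)=\frac52Q+\frac13$. Finally, the arithmetic--geometric mean inequality with six terms gives
\[
2Q+1\ge6(2/5)^{5/6}Q^{5/6},\qquad \tfrac52Q+\tfrac13\ge6\cdot96^{-1/6}Q^{5/6}.
\]
Both constants exceed $2.79>\frac{25}9$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:run}
If step $j+1$ is long and steps $j+2,\dots,l$ are short, where $l\ge j+2$, then
\[
\sum_{k=j+2}^{l}G_k\le\sum_{k=j}^{l-1}F_k .
\]
\end{lemma}
\begin{proof}
Let $k_1<\dots<k_s$ be the bad steps among $j+2,\dots,l$. Since $F_k\ge0$, we may assume $s\ge1$. Put
\[
P=\max\{1,v_j-1\},\qquad Q=v_{j+1}-1,\qquad h=\log\tfrac35-\tfrac5{12}\log Q+\log P,
\]
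and $\Delta_i=\sum_{k=j}^{k_i-2}\delta_k$. By Lemma \ref{lem:z}, $z_j+\log P\le h$. By the definition of $z_k$,
\[
z_{k_i-1}\le z_j+\Delta_i+\log\max_{2/3\le\xi\le1}\ \prod_{k=j}^{k_i-2}|1-\xi v_k| .
\]
For $\xi\in[\frac23,1]$, the factor of step $j$ is at most $P$, and that of step $j+1$ is at most $\xi Q$. A short step has $\frac12<v_k<\frac53$, so its factor is at most $\frac23$. If step $j+2$ is bad, steps $j+1$ and $j+2$ together contribute at most $Q\xi(1-\xi/2)\le Q/2$.

\textbf{Case 1}: $k_1\ge j+3$. Then $k_i\ge j+2+i$, so
\[
z_{k_i-1}\le h+\log Q-(i-1)\eta+\Delta_i .
\]
Use the bound $G_{k_i}\le z_{k_i-1}-\frac15$ for $i\ge s-1$, and $G_{k_i}\le2\eta$ for the other $i$. When $s\ge2$, the multiples of $\eta$ add up to $[2(s-2)-(s-2)-(s-1)]\eta=-\eta$.

\textbf{Case 2}: $k_1=j+2$. Then $k_i\ge j+1+i$, so
\[
z_{k_i-1}\le h+\Delta_i+\begin{cases}0,&i=1,\\ \log Q,&i=2,\\ \log Q-\log2-(i-3)\eta,&i\ge3 .\end{cases}
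\]
Use $G_{k_i}\le z_{k_i-1}-\frac15$ for $i=1$ and for $i\ge s-1$, and $G_{k_i}\le2\eta$ for the other $i$. The multiples of $\eta$ and $\log2$ add up to $-\log2$ when $s=3$. They add up to $\eta-2\log2<-\log2$ when $s\ge4$.

In both cases, let $\gamma_j\le3$ be the number of uses of the bound $z_{k_i-1}-\frac15$, and let $\gamma_{j+1}$ be the number of those uses with $k_i\ge j+3$. With $t=\gamma_{j+1}-\frac5{12}\gamma_j$, we obtain
\[
\sum_{k=j+2}^lG_k\le\gamma_j\log P+t\log Q+\sum_{k=j}^{l-1}\gamma_k\delta_k-\gamma_j\big(\log\tfrac53+\tfrac15\big)-\sigma .
\]
Here every $\gamma_k$ lies in $[0,3]$, and $\sigma$ is listed in Table \ref{tab:cases}. By \eqref{eq:F1} and \eqref{eq:F2},
\[
\gamma_j(\log P+\delta_j)\le F_j+\Lambda(\gamma_j),\qquad t\log Q+\gamma_{j+1}\delta_{j+1}\le F_{j+1}+\Lambda(t),
\]
and $\gamma_k\delta_k\le F_k$ for $k\ge j+2$. The last two columns of Table \ref{tab:cases} complete the proof.
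\end{proof}

\begin{table}[ht]
\centering
\caption{The five cases in the proof of Lemma \ref{lem:run}.}\label{tab:cases}
\begin{tabular}{lcccccc}
\toprule
 & $\gamma_j$ & $\gamma_{j+1}$ & $t$ & $\sigma$ & $\Lambda(\gamma_j)+\Lambda(t)$ & $\gamma_j(\log\frac53+\frac15)+\sigma$\\
\midrule
Case 1, $s=1$   & 1 & 1 & $7/12$  & $0$     & $<0.489+0.042$ & $>0.710$\\
Case 1, $s\ge2$ & 2 & 2 & $7/6$   & $\eta$  & $<1.805$ & $>1.827$\\
Case 2, $s=1$   & 1 & 0 & $-5/12$ & $0$     & $<0.489$ & $>0.710$\\
Case 2, $s=2$   & 2 & 1 & $1/6$   & $0$     & $<1.310$ & $>1.421$\\
Case 2, $s\ge3$ & 3 & 2 & $3/4$   & $\log2$ & $<2.775$ & $>2.825$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:right}
Apply the RIGHT method to problem \eqref{eq:qua} in any dimension, with arbitrary $\x_1$ and $\alpha_1>0$. Then \eqref{eq:rate} holds for every $\bar c>c_A$, with $\Gamma$ depending only on $A$ and $\bar c$.
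\end{theorem}
\begin{proof}
We may assume $\hat r>0$. By \eqref{eq:goal}, it suffices to prove $\E\,\Phi(\alpha_0)\le0$ on the chain of Lemma \ref{lem:ergodic}. By Lemma \ref{lem:gap}, we may assume that no $\xi_i$ with $i\in J$ lies in $[\frac13,\frac35]$.

Short steps have $|1-v_k|<\frac23$, while $\E\log|1-v_0|=0$ by \eqref{eq:exponent} and \eqref{eq:relative}. Long steps therefore have positive probability. Almost surely they occur infinitely often in both time directions.

Fix such a realization on which the time averages of $\Phi(\alpha_k)$ converge to $\E\,\Phi(\alpha_0)$. Let $j_0+1<0$ be a long step, and let $K>0$ be another. Apply Lemma \ref{lem:run} to each maximal run $j+2,\dots,l$ of short steps between them. The index sets $\{j,\dots,l-1\}$ of different runs are disjoint, and $F_k\ge0$. Hence $\sum_{k=0}^{K-1}G_k\le\sum_{k=j_0}^{K-1}F_k$. Since $D_K\ge1$,
\[
\frac1\rho\sum_{k=0}^{K-1}\Phi(\alpha_k)=\sum_{k=0}^{K-1}(G_k-F_k)+\frac32\log\frac{D_0}{D_K}\le\sum_{k=j_0}^{-1}F_k+\frac32\log D_0 .
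\]
The right side is finite and independent of $K$. Divide by $K$ and let $K\to\infty$ through long steps.
\end{proof}

\begin{remark}\label{rem:switch}
Theorem \ref{thm:left} allows a whole interval of scalars, but Theorem \ref{thm:right} does not extend to all $\alpha_k\in[\alpha_k^{BB1},\alpha_k^R]$. Take $A=\operatorname{diag}(\kappa,1)$ and $\alpha_k=1+(\kappa-1)/v_k$, where $v_k$ repeats the values $\frac52,\frac52,\frac59$. Start with $\nu_1/\nu_2=10$. By \eqref{eq:relative}, this ratio has period three and stays in $[10,51]$. Thus $\alpha_k^{BB1}\le52$, while $\alpha_k^R/\kappa\to2\nu_1\ge\frac{20}{11}>\frac95$ as $\kappa\to\infty$. For large $\kappa$ we therefore have $\alpha_k\in[\alpha_k^{BB1},\alpha_k^R]$ for all $k\ge2$. The convergence factor is
\[
\prod_{k=1}^3\Big(1+\frac{v_k}{\kappa-1}\Big)^{-1/3}=1-\frac{50}{27\kappa}+O(\kappa^{-2}),
\]
which exceeds $c_A=1-2/\kappa+O(\kappa^{-2})$.
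\end{remark}

\subsection{Sharpness and stability}
Let $a=\lambda_n<b=\lambda_1$, and scale so that $a+b=2$. Suppose that only these two eigenvalues carry weight, with weights $(1-X_k)/2$ and $(1+X_k)/2$ at iteration $k$. By \eqref{eq:twopoint}, $\alpha_k=1+cW(X_{k-1})$, where
\[
W(X)=X\mp\sqrt{\frac{(1-X^2)(1+cX)}{1-cX}} .
\]
The upper sign belongs to LEFT and the lower sign to RIGHT. In the variable $z_k=\artanh X_k$, the iteration becomes the second-order difference equation
\begin{equation}\label{eq:diff}
z_{k+1}=z_k+\log\left|\frac{1-W(\tanh z_{k-1})}{1+W(\tanh z_{k-1})}\right| .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\kappa_A>1$. For each of the LEFT and RIGHT methods, \eqref{eq:diff} has exactly one equilibrium, and it is unstable. Starting there with $\alpha_1=(\lambda_1+\lambda_n)/2$ gives $\|\g_k\|_2=c_A^{\,k-1}\|\g_1\|_2$. Consequently, for both methods,
\[
\max_{\x_1,\ \alpha_1>0}\ \limsup_{k\to\infty}\|\g_k\|_2^{1/k}=\frac{\kappa_A-1}{\kappa_A+1}.
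\]
\end{theorem}
\begin{proof}
The equilibria are the solutions of $W(X)=0$. Squaring gives $2X^2-cX-1=0$. For LEFT the solution is $X=(c+\sqrt{c^2+8})/4\in(c,1)$. For RIGHT it is $X=(c-\sqrt{c^2+8})/4\in(-1,0)$. At the equilibrium $\alpha_k=(a+b)/2$, so the two gradient components are multiplied by $c$ and $-c$. Theorems \ref{thm:left} and \ref{thm:right} give the matching upper bound.

The linearization of \eqref{eq:diff} has characteristic equation $\mu^2-\mu+q=0$, with $q=2(1-X^2)W'(X)$. At the equilibrium, $W-X=-X$ and $1-c^2X^2=4X^2(1-X^2)$. Hence
\[
W'(X)=1+\frac{X^2}{1-X^2}-\frac{cX}{1-c^2X^2},\qquad q=2-\frac{c}{2X}.
\]
Thus $q>\frac32$ for LEFT and $q>2$ for RIGHT. Both characteristic roots have modulus $\sqrt q>1$.
\end{proof}

\begin{remark}
Xu \cite{Xu} found the LEFT equilibrium to be stable when $p_k$ is frozen at $p\in[1.5,2)$ and $\kappa_A$ is large. By Theorem \ref{thm:sharp}, the adaptive LEFT method does not share this stability for any $\kappa_A>1$.
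\end{remark}

\section{Modified step sizes and nonquadratic objectives}\label{sec:variants}
The same reduction applies to the other methods in \cite{Xu}. The modified methods ML and MR use $\max\{\alpha_{k-1}^{BB1},\alpha_k^L\}$ and $\min\{\alpha_{k-1}^{BB2},\alpha_k^R\}$. The fixed-parameter methods replace $p_k$ in \eqref{eq:LR} by a constant $p\in(1,2)$. Below, the \emph{worst-case factor} is the supremum of $\limsup_k\|\g_k\|_2^{1/k}$ over initial points and initial scalars.

\begin{corollary}
For problem \eqref{eq:qua} in any dimension, with $\kappa_A>1$, the following hold.
\begin{enumerate}
\item The ML and MR methods have worst-case factor $c_A$.
\item The fixed-parameter LEFT and RIGHT methods have worst-case factors at most $\max\{p-1,\,1-p/\kappa_A\}$ and $1-1/(p\kappa_A)$, respectively.
\item The fixed-parameter LEFT method has worst-case factor exactly $c_A$ whenever $(p-1)^{\kappa_A}(p\kappa_A-1)\le c_A^{\kappa_A+1}$. For each $p$, this condition holds for all large $\kappa_A$.
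\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, assume $\hat r>0$ and use Lemma \ref{lem:ergodic}.

For ML and MR we have $\alpha_k\in[a,b]$. Hence $a<b$, and \eqref{eq:inside} and \eqref{eq:goal} apply as for the BB method. For equality, take the initial scalars equal to $(\lambda_1+\lambda_n)/2$, and choose weights on $\lambda_1,\lambda_n$ for which $\tilde m$ (for ML) or $m$ (for MR) has this value.

Part 2 follows from \eqref{eq:exponent} at the eigenvalue $a$. Indeed, $\tau=a/\alpha_0$ lies in $[p/\kappa_A,\,p]$ for LEFT and in $[1/(p\kappa_A),\,1/p]$ for RIGHT.

In part 3 we have $0\le b/\alpha_0-1\le\kappa_A\tau-1$, so
\[
(\kappa_A+1)\chi\le\E\big[\kappa_A\log|1-\tau|+\log(\kappa_A\tau-1)\big].
\]
For $\tau\le1$, the integrand is at most $(\kappa_A+1)\log c_A$, by \eqref{eq:inside} on the interval $[a,\kappa_Aa]$. For $1<\tau\le p$ it increases in $\tau$, and the hypothesis gives the same bound. The hypothesis also forces $p<1+c_A$. So some weights on $\lambda_1,\lambda_n$ give $\tilde m=p(\lambda_1+\lambda_n)/2$, and this equilibrium attains $c_A$.
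\end{proof}

As for the BB method \cite{YY}, the uniform bound carries over to a neighborhood of a nondegenerate minimizer.

\begin{corollary}
Let $f$ be $C^2$ near $\x_*$, with $\nabla f(\x_*)=\mathbf0$ and $A=\nabla^2f(\x_*)$ positive definite. Let $\bar c\in(c_A,1)$. If $\alpha_1\in\mathcal I$ and $\x_1$ is close enough to $\x_*$, then the LEFT and RIGHT methods converge to $\x_*$, and $\|\g_k\|_2=O(\bar c^{\,k})$.
\end{corollary}
\begin{proof}
Choose $K$ with $M_K<\bar c^{\,K}$. Let $A_k$ be the mean Hessian on the segment from $\x_k$ to $\x_{k+1}$. Then $\g_{k+1}=(I-\alpha_k^{-1}A_k)\g_k$, and $\alpha_{k+1}$ is given by \eqref{eq:LRu} for the matrix $A_k$. By continuity and compactness, if $\x_1$ is close to $\x_*$ and $\alpha_1\in\mathcal I$, then the next $K$ iterates are close to $\x_*$ and their scalars lie in $\mathcal I$.

Suppose that $\|\g_{K+1}\|_2>\bar c^{\,K}\|\g_1\|_2$ along a sequence of such starts tending to $\x_*$. A subsequence of the normalized gradients and scalars then converges to a chain with $r_1\cdots r_K\ge\bar c^{\,K}$, a contradiction. So $K$ steps contract the gradient by the factor $\bar c^{\,K}$ near $\x_*$. There $\|\nabla f(\x)\|_2$ is comparable to $\|\x-\x_*\|_2$, so the estimate can be iterated.
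\end{proof}

\section{Conclusions and Discussion}
The LEFT and RIGHT methods have worst-case R-linear factor exactly $(\kappa_A-1)/(\kappa_A+1)$, in every dimension and for every spectrum. Extending the BB steps by the factor $1+\sin\theta_k$ therefore leaves the worst-case asymptotic rate unchanged. For LEFT this follows from an inequality valid at each step. For RIGHT the inequality holds only on average, and Remark \ref{rem:switch} shows that bounds on the individual scalars would not suffice.

Several questions remain. The constant $\Gamma$ in \eqref{eq:rate} comes from compactness and is not explicit. We have not determined the exact factor of the fixed-parameter RIGHT method. Finally, the experiments in \cite{Xu} show LEFT and RIGHT to be slower than BB1 and BB2. Since the worst-case factors coincide, an explanation must lie in their transient behavior or in their rates from typical starting points.

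\end{document}
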